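# Identifying NIN-AND Tree Causal Models from a Linear Number of Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**—A non-impeding noisy-AND (NIN-AND) tree model specifies a conditional probability table over $n$ binary causes by a tree and $n$ single-causal probabilities. The tree is known to be determined by its pairwise causal interactions, which are derived from $n(n-1)/2$ further probabilities. In this work, we show that $O(n)$ further probabilities suffice, if they are exact and may involve any number of active causes. They are selected in advance, and one selection serves all trees and all single-causal probabilities strictly between 0 and 1. The tree remains determined when a small constant fraction of the further probabilities are wrong. If each probability may involve at most $k$ active causes, we show that the smallest such selection has size $\Theta(n^2/k)$, for every $2\le k\le n$. The results concern identifiability. Their constants are large, and they do not supply an efficient reconstruction algorithm.

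## 1 INTRODUCTION

The conditional probability table (CPT) of a binary effect with $n$ binary causes has $2^n$ entries. Causal models such as the noisy-OR [Pea88] generate the table from $n$ *single-causals*, the probabilities of the effect when exactly one cause is active. An NIN-AND tree (NAT) [XJ07] combines the single-causals through reinforcing and undermining gates. The tree must then be acquired as well, and it can be inferred from *multi-causals*, the entries with several active causes.

Xiang and Truong [XT14, Theorem 1] proved that a minimal NAT is determined by its pairwise causal interaction (PCI) function. Hence the single-causals and all $n(n-1)/2$ double-causals identify the model. This is quadratically many probabilities for a model with $n$ numerical parameters. We determine, up to a constant factor, how many are needed.

We prove that a fixed list of $O(n)$ multi-causals, together with the single-causals, identifies every binary NAT model whose single-causals lie in $(0,1)$. A random list has this property with high probability. Moreover, distinct trees with the same single-causals differ on at least a fifth of the list (Theorem 1). If each entry has at most $k$ active causes, then $n(n-1)/k$ multi-causals are necessary for a fixed list, and $O(n^2/k)$ are sufficient (Theorem 2). Identification through double-causals is the endpoint $k=2$ of this trade-off.

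Our results use exact numerical entries, rather than only the two-valued interactions derived from them. They hold for *all* single-causals in $(0,1)$, and this is where the difficulty lies. For generic values, one multi-causal already separates the trees. For other values, such as equal single-causals, distinct trees can agree on many entries.

The PCI theorem is equivalent to uniqueness of the cotree of a cograph [CLS81], which extends to more than two node types [BD98]. Later work on NATs uses PCI patterns to compress CPTs [XL14], treats multi-valued variables [XJ18], and extracts trees directly from partial or invalid patterns [Xia19]. These methods still start from pairs of causes. Read-once polynomials can be reconstructed efficiently when their numerical inputs may be chosen [BHH95], [MV18]. Here the single-causals are given, and a cause can only be switched on or off. We know of no earlier subquadratic list that identifies all NAT models.

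The closest results in method reconstruct graphs and hypergraphs from additive queries [GK00], [CK08], [BM10]. From that literature we take the plan of combining random queries, anti-concentration and counting. The answers there have bounded degree in the query, whereas a NAT can have degree $n$. The passage from influences to anti-concentration follows [MNV16]. The recent optimal bound $O(d\sqrt n)$ on the total influence of the zero set of a degree-$d$ polynomial [Gre26] is trivial at $d=n$. We therefore prove a sublinear bound for the read-once functions that arise from NATs. One ingredient is the concavity of Poisson-sampled matroid rank, due to Dughmi, Roughgarden and Yan [DRY11].

Section 2 gives the background. Section 3 presents two basic properties of acquisition designs, including the lower bound. Section 4 proves the influence bound, and Section 5 applies it to NATs. Section 6 establishes the main theorems.

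## 2 NIN-AND TREE CAUSAL MODELS

Let $C$ be a set of $n\ge2$ causes, with single-causals $p=(p_u)\in(0,1)^C$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. In particular, they do not depend on $p$.

**Definition 1.** A *NAT* over $C$ is a tree directed towards one output node. Its sources are the causes. Every other node is a *direct* or *dual* gate with at least two inputs. The NAT is *minimal* if no gate feeds a gate of the same type.

Given a nonempty $S\subseteq C$, a node is *active* if it belongs to $S$ or has a member of $S$ upstream. An active cause $u$ has value $p_u$. If the active inputs of an active gate have values $x_i$, the gate has value $\prod x_i$ when direct and $1-\prod(1-x_i)$ when dual. The output value $f_T(S)$ is the probability of the effect when exactly the causes in $S$ are active. We set $f_T(\emptyset)=0$.

All NATs below are minimal, and NATs that are isomorphic with the same cause labels and gate types are regarded as equal. Active nodes have values in $(0,1)$, and $f_T(S)$ is a polynomial in $p$ of degree at most $|S|$.

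The PCI function of $T$ records, for each pair of causes, the type of their closest common gate (CCG). We use the following result.

**PCI Theorem** [XT14], [CLS81]. *Minimal NATs over $C$ with the same PCI function are equal.*

The *restriction* $T[Y]$ is obtained by deleting the causes outside $Y$, removing gates left without inputs, bypassing gates with one input, and merging adjacent gates of equal type. It preserves $f_T$ on subsets of $Y$ and the PCI function on pairs in $Y$. Three facts follow from Def. 1.

- **(N1)** If an active node has value $z$, then $f_T(S)=\pi_0+\pi_1z$ with $\pi_1>0$. The coefficients depend only on the active causes outside the subtree of that node.
- **(N2)** If $S\ne\emptyset$ and $u\notin S$, then $f_T(S\cup\{u\})\ne f_T(S)$. Indeed, in $T[S\cup\{u\}]$, switching off $u$ amounts to replacing $p_u$ by 1 or 0, according as $u$ feeds a direct or a dual gate.
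- **(N3)** Exchanging the gate types and replacing $p$ by $1-p$ replaces $f_T(S)$ by $1-f_T(S)$ for every $S\neq\emptyset$.

## 3 ACQUISITION DESIGNS

**Definition 2.** A *design* is a list of subsets of $C$. It is *identifying* if, for all NATs $T\ne T'$ and all $p\in(0,1)^C$, it contains a set $S$ with $f_T(S)\ne f_{T'}(S)$.

The single-causals and the entries of an identifying design thus determine the whole model. Given $T,T'$ and $p$, we call
$$E=\{S\subseteq C: f_T(S)=f_{T'}(S)\}$$
their *agreement set*. A *conflict* is a pair of causes on which the two PCI functions differ.

**Example 1.** In $T$, let $a$ and $v$ reinforce each other and jointly undermine $b$. Obtain $T'$ by exchanging $a$ and $b$. If $p_a=p_b=0.6$ and $p_v=0.8$, both trees give $0.552$ on $\{a,b,v\}$.

Such coincidences do not occur for generic $p$. The derivative $\partial^2f_T(C)/\partial p_u\partial p_v$ is positive for a direct CCG and negative for a dual one, so distinct trees have distinct polynomials $f_T(C)$. An identifying design must also handle every exceptional $p$.

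### 3.1 Lower Bound

**Proposition 1.** *In an identifying design, each cause belongs to at least $n-1$ sets of size at least two.*

*Proof:* Suppose that $v$ belongs to fewer. Then there is a nonzero $w\in\mathbb R^{C\setminus\{v\}}$ with $\sum_{u\in S\setminus\{v\}}w_u=0$ for every design set $S$ containing $v$. Let $Y_+,Y_-,Y_0$ be the sets on which $w$ is positive, negative and zero. We may assume $Y_+\ne\emptyset$. Put $p_u=1-e^{-|w_u|}$ on $Y_+\cup Y_-$ and $p_u=1/2$ elsewhere.

Let $T$ be a direct gate fed by a dual gate over $Y_+\cup\{v\}$, a dual gate over $Y_-$, and the causes in $Y_0$. Obtain $T'$ by moving $v$ to the second dual gate. In both, remove or bypass gates with fewer than two inputs. The trees differ, since $v$ forms a conflict with each member of $Y_+$.

They agree on every set that omits $v$ or misses $Y_+\cup Y_-$. For any other design set $S$, the sums of $|w_u|$ over $S\cap Y_+$ and over $S\cap Y_-$ have a common value $\sigma>0$. Both trees then give
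$$\bigl(1-(1-p_v)e^{-\sigma}\bigr)\,(1-e^{-\sigma})\,2^{-|S\cap Y_0|}.$$
Hence the design is not identifying. □

Choosing the sets adaptively cannot make their number sublinear, as the next example shows.

**Example 2.** Let $n$ be even and all $p_u=1/2$. Pair the causes by dual gates, and join the pairs by a direct gate. There are $(n-1)!!$ such trees. For nonempty $S$ we have $f_T(S)=2^{-|S|}3^j$, where $j$ counts the pairs inside $S$. Each entry therefore has at most $n/2+1$ possible values, and $(1/2-o(1))n$ entries are needed in the worst case.

### 3.2 Pairwise Interaction in Context

A PCI value is normally read with all other causes inactive. Prop. 2 shows that a conflict is visible whichever other causes are active.

**Proposition 2.** *Let $\{u,v\}$ be a conflict and $B\subseteq C\setminus\{u,v\}$. At least one of $B$, $B\cup\{u\}$, $B\cup\{v\}$ and $B\cup\{u,v\}$ is outside $E$. Consequently, $E$ contains at most three quarters of the subsets of $C$.*

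*Proof:* If $B=\emptyset$, use $p_up_v<1-(1-p_u)(1-p_v)$. Otherwise, we show that the four values of $f=f_T$ determine the type of the CCG $g$ of $u,v$ in $T[B\cup\{u,v\}]$. Put
$$\Delta_u=f(B\cup\{u\})-f(B),\qquad \Delta_v=f(B\cup\{v\})-f(B),$$
$$\Delta'_u=f(B\cup\{u,v\})-f(B\cup\{v\}).$$

Suppose that $g$ is direct. If a member of $B$ is upstream of $g$, the four values are $\pi_0+\pi_1x_iy_j$ for $i,j\in\{0,1\}$, with $\pi_1>0$. Here $x_0,x_1$ are the values of the input of $g$ leading from $u$, with $u$ off and on, and an inactive input counts as 1. The numbers $y_0,y_1$ are defined likewise for $v$. All are positive, and $x_0\ne x_1$ and $y_0\ne y_1$ by (N2). Hence
$$\Delta_u\Delta_u'>0\quad\text{and}\quad\Delta_u\Delta_v(\Delta_u'-\Delta_u)>0.$$

If no member of $B$ is upstream of $g$, then $g$ has inputs $u,v$ only and feeds a dual gate. The four values are an increasing affine image of $0,p_u,p_v,p_up_v$. Hence $\Delta_u>0>\Delta'_u$.

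By (N3), a dual $g$ gives either $\Delta_u\Delta'_u>0$ with a negative triple product, or $\Delta_u<0<\Delta'_u$. The four cases are mutually exclusive. □

There are $2^{\Theta(n\log n)}$ trees, so a union bound based on the factor $3/4$ cannot give a linear design. The next two sections show that, apart from an event of polynomially small probability, agreement is explained by a small set of causes.

## 4 AGREEMENT OF READ-ONCE FUNCTIONS

In this section, $s$ is uniform on $\{0,1\}^R$ for a finite set $R$ of variables. The *influence* of $u\in R$ on an event $E$ is
$$I_u(E)=\Pr[s\in E,\ s^u\notin E],$$
where $s^u$ is $s$ with coordinate $u$ flipped. A bound on influences that holds for every fixing of some other variables also holds unconditionally, by averaging.

### 4.1 Regular Functions

**Definition 3.** A real function $P$ on $\{0,1\}^R$ is *regular* in either of two cases.

1) $|R|=1$ and $P$ is not constant.
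2) $P=\alpha+P_1P_2$, where $P_1,P_2$ are regular functions on the two parts of a partition of $R$, and each of them is everywhere positive or everywhere negative.

The recursion defines a binary tree, which we regard as given with $P$. The variable set of a node is a *cluster*. Induction on the tree gives the following.

- **(R1)** A nonconstant affine function of $P$ is regular, with the same tree. Fixing the variables outside a nonempty set $R'$ gives a regular function on the *induced tree*, whose clusters are the nonempty intersections of clusters with $R'$.
- **(R2)** $P$ is strictly monotone in each variable, in a direction independent of the others. After coordinates are reoriented, its level sets are antichains. As in [Erd45], Sperner's theorem gives $\Pr[P=x]\le|R|^{-1/2}$ for every $x$.
- **(R3)** If clusters with node values $x_1,\dots,x_m$ partition $R$, then $P=F(x_1,\dots,x_m)$, where $F$ is affine in each argument and $x_1\cdots x_m$ has coefficient 1. Each $\partial_jF$ has a constant nonzero sign at the attained points.

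A tree is a *chain* if each internal node has a variable among its two inputs. A regular function on a chain of $N\ge2$ variables equals $z_N$, where $z_0=1$ and
$$z_i=\alpha_i+\ell_i(s_i)\,z_{i-1},\qquad \ell_i(0)\ne\ell_i(1),\quad\ell_i(0)\ell_i(1)>0. \tag{1}$$

We bound the influences on $\{P=Q\}$ for regular $P$ and $Q$. We first treat two chains, then common clusters, and then a mixture of the two.

### 4.2 Chains

**Lemma 1.** *For $1\le j\le N$, let $A_j(0),A_j(1)$ be invertible real $4\times4$ matrices such that all eigenvalues of $A_j(1)^{-1}A_j(0)$ are real and positive. Let $E$ be the event that $A_N(s_N)\cdots A_1(s_1)v$ lies in a given linear hyperplane, where $v$ is fixed. Then $\sum_jI_j(E)^8=O(1)$.*

*Proof:* For a finitely supported distribution $\mu$ on $\mathbb R^4$, let $\Pi$ contain each point $x$ independently with probability $1-e^{-\mu(x)}$. Equivalently, $\Pi$ is the set of values in a sample from $\mu$ whose size is Poisson with mean 1. Put $U=\operatorname{span}\Pi$ and $\Phi(\mu)=\mathbb E\dim U$. Then $0\le\Phi\le4$, and invertible linear maps preserve $\Phi$.

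Fix $j$. Let $\mu$ be the distribution of the vector after $j-1$ steps, and let $\mu^0,\mu^1$ be its images under $A_j(0),A_j(1)$. Put
$$\nu=\mu^1-\mu^0,\qquad\mu^t=\mu^0+t\nu,\qquad\phi(t)=\Phi(\mu^t),\qquad\delta_j=\max_W|\nu(W)|,$$
where $W$ ranges over linear subspaces. We have $\phi(0)=\phi(1)=\Phi(\mu)$, and $\mu^{1/2}$ is the distribution after $j$ steps.

We first show that $\sum_j\delta_j^4=O(1)$, starting from the Hessian calculation of [DRY11]. For any set function $\psi$, the derivative of $\mathbb E\psi(\Pi)$ with respect to the mass at $x$ is $\mathbb E[\psi(\Pi\cup\{x\})-\psi(\Pi)]$. The second difference of $\dim U$ at $x,y$ is $-1$ if $x,y\notin U$ generate the same extension of $U$, and is 0 otherwise. Therefore
$$-\phi''(t)=\mathbb E\sum_{W\supset U,\ \dim W=\dim U+1}\nu(W\setminus U)^2\ \ge0, \tag{2}$$
where $\Pi$ is drawn from $\mu^t$.

Suppose $\delta_j>0$. Choose $W$ to maximize $2^{-\dim W}|\nu(W)|$, and put $r=\dim W$. Then $1\le r\le3$, since $\nu(\{0\})=\nu(\mathbb R^4)=0$. Every proper subspace $V$ of $W$ satisfies $|\nu(V)|\le|\nu(W)|/2$, so $|\nu(W\setminus V)|\ge\theta:=\delta_j/32$.

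For $1/4\le t\le3/4$, it follows that $\mu^t(W\setminus V)\ge\theta/4$. With probability at least $e^{-1}(\theta/4)^{r-1}/(r-1)!$, the sample consists of exactly $r-1$ linearly independent points of $W$. Thus Eqn. (2) gives $-\phi''(t)=\Omega(\delta_j^4)$ on this interval. By concavity,
$$\phi(1/2)-\phi(0)\ge\phi(1/2)-\tfrac12\bigl(\phi(1/4)+\phi(3/4)\bigr)=\Omega(\delta_j^4).$$
The left sides telescope over $j$, so $\sum_j\delta_j^4=O(1)$.

It remains to show that $I_j(E)^2\le12\delta_j$. Put $g=A_j(1)^{-1}A_j(0)$. By the definition of $\delta_j$, we have $|\mu(V)-\mu(gV)|\le\delta_j$ for every subspace $V$. Fix the variables after $j$. There is a hyperplane $H$ such that $E$ requires the vector after $j-1$ steps to lie in $H$ if $s_j=0$, and in $gH$ if $s_j=1$. Put
$$H_\infty=\bigcap_{i\in\mathbb Z}g^iH,\qquad\eta_i=\mu(g^iH\setminus H_\infty).$$
The conditional influence of $j$ is at most $\max(\eta_0,\eta_1)$, and $|\eta_{i+1}-\eta_i|\le\delta_j$ for all $i$.

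Write $H=\ker h$. For $x\notin H_\infty$, the function $i\mapsto h(g^{-i}x)$ is a nonzero sum $\sum_\lambda q_\lambda(i)\lambda^{-i}$, with $\lambda>0$ and polynomials $q_\lambda$ satisfying $\sum_\lambda(1+\deg q_\lambda)\le4$. By Rolle's theorem it has at most three real zeros. Hence $\sum_i\eta_i\le3$.

If $\delta_j=0$, the $\eta_i$ are all equal, and so they vanish. Otherwise, at least $\eta_i/(2\delta_j)$ consecutive terms, starting at $i$, are at least $\eta_i/2$. In both cases $\eta_i^2\le12\delta_j$. □

**Lemma 2.** *Let $P,Q$ be regular functions on chains over the same $N$ variables, in equal or opposite orders. The average influence on $\{P=Q\}$ is $O(N^{-1/8})$.*

*Proof:* Eqn. (1) multiplies $(1,z_{i-1})^{\mathsf T}$ by a triangular matrix with diagonal $(1,\ell_i(s_i))$. Thus $P$ and $Q$ are products of such matrices between fixed vectors. If the orders are opposite, transpose the expression for $Q$. Place the two matrices of each variable in a block diagonal matrix. Lemma 1 applies, and the power mean inequality gives the bound. □

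**Lemma 3.** *Consider $N$ steps of the form (1) with $z_0$ as an indeterminate, and write $z_N=a+bz_0$. If at least $m\ge1$ of $\alpha_1,\dots,\alpha_{N-1}$ are nonzero, then $(a,b)$ lies on any given line with probability $O(m^{-1/8})$.*

*Proof:* For a line on which $b$ is constant, apply (R2) to $b=\prod\ell_i(s_i)$. Any other line corresponds to an event $E=\{z_N=\zeta\}$ for fixed numbers $z_0$ and $\zeta$. If $\alpha_i\ne0$, then $z_{i-1}$ and $z_i$ are not both zero, so flipping $s_i$ or flipping $s_{i+1}$ changes $z_N$. Hence $\Pr[E]\le I_i(E)+I_{i+1}(E)$. Average over $m$ such indices and apply Lemma 1, padding the $2\times2$ matrices with an identity block. □

### 4.3 Clusters

**Lemma 4.** *Let $m\ge2$. Suppose that $G_1,\dots,G_m$ partition $R$, have size at least $m^6$, and are clusters of both regular functions $P$ and $Q$. For $E=\{P=Q\}$ and any $u_j\in G_j$, we have $\sum_jI_{u_j}(E)\le3\sqrt m$.*

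*Proof:* By (R3), $P-Q=F(x_1,\dots,x_m)-F'(y_1,\dots,y_m)$. Regard this as a function $D$ of the independent points $X_j=(x_j,y_j)$. It is affine in each point. By (R2), $X_j$ takes each value with probability at most $\epsilon=m^{-3}$.

Call a line *heavy* for $j$ if it contains $X_j$ with probability above $2\sqrt\epsilon$. Any $t$ heavy lines cover probability at least $2t\sqrt\epsilon-\binom t2\epsilon$. This exceeds 1 for $t=\lceil\epsilon^{-1/2}\rceil$, so there are at most $\epsilon^{-1/2}$ heavy lines.

Let $\Lambda_j$ be the heavy line through $X_j$ if there is exactly one, and the whole plane otherwise. Every fixed affine subspace $Z$ satisfies
$$\Pr[X_j\in Z,\ \Lambda_j\not\subseteq Z]\le2\sqrt\epsilon. \tag{3}$$
This is immediate unless $Z$ is a heavy line. In that case, $X_j$ must be one of at most $\epsilon^{-1/2}$ intersections of $Z$ with other heavy lines.

Let $E^*\subseteq E$ be the event that $D$ vanishes on $\Lambda_1\times\dots\times\Lambda_m$. Replace the points $X_j$ by the sets $\Lambda_j$ one at a time. At step $j$, given all $X_i$ with $i\ne j$, the values of the $j$th point for which $D$ vanishes on the current product form an affine subspace. Eqn. (3) therefore gives
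$$\Pr[E\setminus E^*]\le2m\sqrt\epsilon=2m^{-1/2}.$$

On $E^*$, (R3) shows that each $\Lambda_j$ is a line $y=\lambda_jx+\tau_j$. Its slope is $\partial_jF/\partial_jF'$ at the attained point, so its sign depends only on $j$. Furthermore,
$$F(x_1,\dots,x_m)=F'(\lambda_1x_1+\tau_1,\dots,\lambda_mx_m+\tau_m)$$
as polynomials. Let $c_j,c'_j$ be the coefficients in $F,F'$ of the product of all arguments except the $j$th. Comparing coefficients gives
$$\prod_j\lambda_j=1,\qquad\tau_j=\lambda_jc_j-c'_j. \tag{4}$$
In particular, $|\lambda_j|$ determines $\Lambda_j$ on $E^*$.

Fix all variables except $u_1,\dots,u_m$. Suppose that $\Lambda_j$ depends on $s_{u_j}$ for exactly $t$ indices $j$. Then $E^*$ depends only on these $t$ bits. If both values of such a bit occur on $E^*$, order them by $|\lambda_j|$; otherwise order them arbitrarily. By Eqn. (4), $E^*$ is an antichain in these bits. For $t>0$, its probability is at most $t^{-1/2}$, so the influences sum to at most $\sqrt t$. Hence $\sum_jI_{u_j}(E^*)\le\sqrt m$.

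Finally, $I_u(E)\le I_u(E^*)+\Pr[E\setminus E^*]$ for every $u$. □

**Lemma 5.** *Let $m\ge2$, and let $P,Q$ be regular, with $P$ on a chain. Suppose that $G_1,\dots,G_m$ partition $R$ into consecutive intervals of this chain, each of size $m^9$ and each a cluster of $Q$. The average influence on $E=\{P=Q\}$ is $O(m^{-1/16})$.*

*Proof:* Write $P$ as in Eqn. (1). A *break* in $G_j$ is an index $i$ with $i,i+1\in G_j$ and $\alpha_i\ne0$. There are two cases.

1) Some $G_j$ with $j\ge2$ has at least $m$ breaks.
2) Every $G_j$ with $j\ge2$ has fewer than $m$ breaks.

For case (1), we use decoupling, as in [CTV06]. Fix the variables after $G_j$, and let $\omega$ be the assignment before $G_j$. Then $E$ has the form
$$\pi_0+\pi_1\bigl(a+b\,z(\omega)\bigr)=\rho_0(\omega)+\rho_1(\omega)\,y.$$
Here $(a,b,y)$ depends only on $G_j$, the value $z(\omega)$ enters the interval $G_j$, and $\pi_1,\rho_1(\omega)\ne0$.

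Let $\omega'$ be an independent copy of $\omega$. If $z(\omega)\ne z(\omega')$, the vectors $(1,z)/\rho_1$ for $\omega$ and $\omega'$ differ. Eliminating $y$ from the two equations then confines $(a,b)$ to a line. By Cauchy–Schwarz, (R2) and Lemma 3,
$$\Pr[E]^2\le\Pr[z(\omega)=z(\omega')]+O(m^{-1/8})=O(m^{-1/8}).$$
Every influence is at most $\Pr[E]$.

For case (2), the breaks divide each $G_j$ with $j\geq2$ into at most $m$ *runs*. A run from $i$ to $i'$ satisfies $z_{i'}=\alpha_{i'}+(\ell_i\cdots\ell_{i'})z_{i-1}$. Thus $P$ is regular on a tree in which all runs are clusters. The set $G_1$ is also a cluster, and we count it as one run.

Choose each $u_j\in G_j$ uniformly. With probability at least $1-1/m$, all the runs containing the $u_j$ have size at least $m^6$. Lemma 4 then applies after any fixing of the variables outside those runs. The average influence is therefore at most $3m^{-1/2}+1/m$. □

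### 4.4 Arbitrary Trees

**Proposition 3.** *For regular functions $P,Q$ of the same $N$ variables, the average influence on $\{P=Q\}$ is $O(N^{-1/1700})$.*

*Proof:* For an integer $m\ge2$, put
$$L=m^9,\quad r=4m,\quad h_2=L^2,\quad h_1=8h_2^2r^2L,\quad h_0=8h_1^2r^2L=O(m^{105}).$$

First consider a tree on $N'=8h^2r^2L$ variables. If it is a chain, partition it into $r$ intervals of size $N'/r$. Suppose instead that no $h$ variables induce a chain. Then each directed path has fewer than $h$ internal nodes. Call a node *large* if its cluster has size above $N'/r$. There are fewer than $r$ inclusion-minimal large clusters, and hence at most $hr$ large nodes. Their inputs that are not large partition the variables into at most $2hr$ clusters, each of size at most $N'/r$.

Given such a partition for each of two trees, call the intersections of their parts *cells*. The cells of size below $L$ cover fewer than $4h^2r^2L=N'/2$ variables. The parts containing any $m-1$ cells also cover fewer than $N'/2$ variables. We can therefore choose $m$ cells of size at least $L$ that lie in distinct parts of both partitions. Reduce each to size $L$. In the trees induced on their union, these sets remain clusters or intervals, respectively.

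We claim that any $h_0$ variables contain a nonempty subset whose average influence is $O(m^{-1/16})$. In each case below, the cited lemma applies for every fixing of the variables outside that subset.

1) If no $h_1$ of them induce a chain in either tree, use the selection above with $h=h_1$, and apply Lemma 4.
2) Otherwise, take $h_1$ of them that induce a chain in one tree. If no $h_2$ of these induce a chain in the other, use the selection with $h=h_2$, and apply Lemma 5.
3) Otherwise, $L^2$ variables induce chains in both trees. By the Erdős–Szekeres theorem, $L$ of them occur in equal or opposite orders. Apply Lemma 2.

Set aside such subsets repeatedly until fewer than $h_0$ variables remain. The average over all variables is $O(m^{-1/16}+m^{105}/N)$. Take $m=\lfloor N^{1/106}\rfloor$. If this is less than 2, then $N$ is bounded and the statement is trivial. □

## 5 AGREEMENT OF NIN-AND TREES

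From now on, $S$ is a uniformly random subset of $C$, identified with its indicator vector.

### 5.1 Trees with Many Conflicts

The function $f_T$ need not be regular, because gates can become inactive. Lemma 6 removes this obstacle by a random restriction.

**Lemma 6.** *Let $U\subseteq C$ have size $N\ge8$. Independently of $S$, choose $R\subseteq U$ uniformly among the sets of size $r=\lfloor N^{1/3}\rfloor$. Put $B=S\setminus R$. With probability at least $1-2N^{-1/3}$, the function $X\mapsto f_T(B\cup X)$ on subsets of $R$ is regular.*

*Proof:* Suppose that the CCG of every two members of $R$ has a member of $B$ upstream. Then so does every gate of $T[B\cup R]$, and these gates are always active. Give an inactive cause the value 1 if it feeds a direct gate, and 0 if it feeds a dual gate. All factors $x_i$ at direct gates, and $1-x_i$ at dual gates, are positive. Regularity follows by induction from Def. 3 and (R1).

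For $u\in U$, list the other causes in order of the distance from $u$ to their CCG with $u$, breaking ties in a fixed way. Suppose that the condition above fails for a pair containing $u$. Then all causes that precede the first member of $R$ in this list are outside $S$. Given $u\in R$, this has probability at most $\sum_{i\ge1}(r/N)2^{1-i}=2r/N$. The total failure probability is at most $2r^2/N$. □

Given $R$ and $B$, the set $S\cap R$ is uniform. Lemma 6 and (R2) therefore give, for every NAT on $n$ causes and every $x$,
$$\Pr[f_T(S)=x]=O(n^{-1/6}). \tag{5}$$

**Proposition 4.** *If $T,T'$ have $t$ disjoint conflicts, then $\Pr[S\in E]=O(t^{-1/5100})$.*

*Proof:* Apply Lemma 6 to both trees, and then Prop. 3. On any set of $t$ causes, the average influence on $E$ is $O(t^{-1/5100})$.

Let $\{u,v\}$ be a conflict and $S\in E$. By Prop. 2, either $S^u\notin E$, or $S^v\notin E$, or $S^u\in E$ and $(S^u)^v\notin E$. Hence $\Pr[S\in E]\le I_u(E)+2I_v(E)$. Average over the $t$ conflicts. □

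### 5.2 Localizing Agreement

When there are few disjoint conflicts, the trees share most of their structure. We show that most shared causes can then be switched off, with little probability of destroying an agreement.

**Proposition 5.** *For all $T\ne T'$, all $p\in(0,1)^C$ and every integer $t\ge2$, there is a set $J\subseteq C$ that contains a conflict and satisfies*
$$|J|=O(t^{125}),\qquad\Pr[S\in E,\ S\cap J\notin E]=O(t^{-1/5100}).$$

*Proof:* If there are $t$ disjoint conflicts, let $J$ be one of them and use Prop. 4. Otherwise, let $K$ be the union of a maximal family of disjoint conflicts. Then $|K|<2t$. If $|C\setminus K|\le1$, take $J=C$. In the remaining case, the PCI Theorem gives $K\ne\emptyset$ and
$$T[C\setminus K]=T'[C\setminus K]=:T_0.$$

*Shared structure.* Consider deleting one cause that feeds a gate $g$. If $g$ has at least three inputs, only its input list changes. Otherwise, $g$ is bypassed, and its remaining input may be merged with its successor. In either case, at most two gates disappear, and at most one surviving gate changes its input list.

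Delete the members of $K$ one at a time. This identifies the nodes of $T_0$ with nodes of $T$, and likewise with nodes of $T'$. Each tree loses at most $4t$ gates. *Mark* a gate of $T_0$ if its input list differs from that in $T$ or in $T'$. At most $4t$ gates are marked.

Call a node of $T_0$ *plain* if its subtree has no marked gate. That subtree is identical in all three trees. The maximal plain subtrees partition $C\setminus K$. Group them into *bundles* according to the pair of gates that they feed in $T$ and in $T'$. We identify a bundle with its set of causes.

A gate of $T_0$ that is not plain is *ordinary* if it is unmarked and exactly one of its inputs is not plain. Otherwise it is *special*. The gates that are not plain form a tree whose sources are marked, so at most $8t$ gates are special. The ordinary gates form at most $8t$ maximal paths, each fed by a special gate. These paths occur in both $T$ and $T'$.

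The plain inputs of an ordinary gate form one bundle. Any other bundle feeds, in each of $T$ and $T'$, a gate that is special or has disappeared. Hence there are at most $(12t)^2$ other bundles.

*Choice of $J$.* Put $L=t^{16}$ and $L'=t^{108}$. In each ordinary path with more than $2L$ gates, call the gates after the first $L$ its *tail*, counting towards the output. First discard the bundles of each tail. At most $144t^2+16tL=O(t^{17})$ bundles remain. Then, from each remaining bundle with more than $L'$ causes, discard all but $L'$. Let $J$ be the set of causes retained. It contains $K$ and has size $O(t^{125})$.

Apply these deletions to $S$ in the stated order, one tail or bundle at a time. We bound the probability that a given step leads from inside $E$ to outside $E$.

*A tail.* Let $Y$ be the union of its bundles, and fix $S\setminus Y$. Except with probability $2^{-L}$, the gate preceding the tail is active in both trees. The tail then applies the same map $z\mapsto a+bz$ in both trees, with $(a,b)$ determined by $S\cap Y$. By (N1), $f_T-f_{T'}$ is an affine function of $(a,b)$. Deleting $Y$ replaces $(a,b)$ by $(0,1)$. For the step to leave $E$, this affine function must be nonzero at $(0,1)$ and zero at $(a,b)$. Thus $(a,b)$ must lie on a fixed line.

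Now fix all but one cause in each bundle of the tail. Measure a value $z$ entering a direct gate by $\zeta=z$, and one entering a dual gate by $\zeta=1-z$. Since gate types alternate, each gate acts as $\zeta\mapsto1-\lambda\zeta$. By (N2), its factor $\lambda\in(0,1]$ takes two distinct values as the free cause varies. The changes of coordinates at the two ends send lines in $(a,b)$ to lines. Lemma 3 therefore applies with all $\alpha_i=1$. The step leaves $E$ with probability at most $2^{-L}+O(L^{-1/8})=O(t^{-2})$.

*A bundle.* Let $Y$ be the bundle, and fix $S\setminus Y$. Except with probability $2^{-L'}$, the set $S$ meets the retained part of $Y$. As long as some cause in $Y$ is active, $f_T-f_{T'}$ is a fixed affine function of $f_{T_0}(S\cap Y)$, by (N1) and the gate formulas. If this function is identically zero, agreement is preserved. Otherwise it has at most one zero. By Eqn. (5) for $T_0[Y]$, the step leaves $E$ with probability at most $2^{-L'}+O((L')^{-1/6})=O(t^{-18})$.

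Summing over at most $8t$ tails and $O(t^{17})$ bundles gives $O(1/t)$. □

## 6 EXPRESSIVENESS OF SMALL DESIGNS

### 6.1 Designs of Linear Size

To handle all single-causals at once, we use the following bound [Hei83], [RBG01]. For $h$ real polynomials of degree at most $d$ in $r$ variables, the set of polynomials that vanish at a point has at most $(hd+1)^r$ possible values as the point varies. These sets are called *zero patterns*.

There are at most $2(2n)^{2n}$ NATs on $n$ causes. Indeed, a NAT has fewer than $2n$ nodes, and it is specified by their successors and the type of its output gate.

**Theorem 1.** *There is an absolute integer constant $\kappa$ with the following property. Let $n\ge2$ and $M=\kappa n$, and let $S_1,\dots,S_M$ be independent uniform subsets of $C$. With probability at least $1-2^{-n}$,*
$$\bigl|\{i: f_T(S_i)\ne f_{T'}(S_i)\}\bigr|\ge M/5$$
*holds simultaneously for all minimal NATs $T\ne T'$ over $C$ and all common single-causals $p\in(0,1)^C$. In particular, an identifying design of size $\kappa n$ exists.*

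*Proof:* Put $\gamma=10^{-7}$, and let $n_0$ be a sufficiently large absolute constant. For each triple $(T,T',p)$, we fix a set $J$ containing a conflict, and write $E_J=\{S:S\cap J\in E\}$. For $n\ge n_0$, Prop. 5 with $t=\lfloor n^{1/300}\rfloor$ provides $J$ with
$$|J|\le\sqrt n,\qquad\Pr[S\in E\setminus E_J]\le n^{-\gamma}.$$
For $n<n_0$, take $J=C$, so that $E\setminus E_J$ is empty. We count the samples in $E_J$ and in $E\setminus E_J$ separately.

By Prop. 2 applied to $T[J]$ and $T'[J]$, each $E_J$ has probability at most $3/4$. It is determined by $J$, these two trees, and a zero pattern of $2^{|J|}$ polynomials of degree at most $|J|$ in $|J|$ variables. Hence there are only $e^{O(n+|J|^2)}=e^{O(n)}$ such sets. By Hoeffding's inequality, a given one contains more than $31M/40$ samples with probability at most $e^{-M/800}$. For large $\kappa$, the probability that any of them does so is at most $2^{-n-1}$.

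Now let $n\ge n_0$, and let $\beta$ be the probability that some $E\setminus E_J$ contains at least $M/40$ samples. We use the double sampling argument of [VC71], with a long second sample as in [KPW92]. Put $q=\lfloor n^\gamma\rfloor$, and extend the sample independently to length $qM$.

A set of probability at most $n^{-\gamma}$ contains at most $2M$ of the added samples with probability at least $1/2$, by Markov's inequality. So with probability at least $\beta/2$, some $E\setminus E_J$ contains at least $M/40$ of the first $M$ samples, and at most $3M$ samples in total.

Fix the $qM$ samples and put them in random order, which does not change their joint distribution. The samples lying in $E\setminus E_J$ are determined by $T,T',J$ and the zero pattern of the $2qM$ polynomials
$$f_T(S_i)-f_{T'}(S_i),\qquad f_T(S_i\cap J)-f_{T'}(S_i\cap J).$$
The number of possibilities is at most
$$4(2n)^{4n}\cdot2^n\cdot(2qMn+1)^n=(\kappa n)^{O(n)}.$$
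A fixed collection of at most $3M$ samples occupies at least $M/40$ of the first $M$ positions with probability at most
$$2^M(3/q)^{M/40}\le n^{-\gamma M/80},$$
since $n_0$ is large. Therefore
$$\beta\le2\bigl((\kappa n)^{O(1)}\,n^{-\gamma\kappa/80}\bigr)^n\le2^{-n-1}$$
for a sufficiently large absolute $\kappa$.

Outside the two failure events, every agreement set contains at most $31M/40+M/40=4M/5$ samples. □

The list of all double-causals cannot correct even one wrong entry. For instance, a single direct gate and the tree obtained from it by making one pair reinforcing differ on just one double-causal. In contrast, Theorem 1 gives the following.

**Corollary 1.** *Use a design satisfying the conclusion of Theorem 1. Suppose that the true model is a NAT model with exactly known single-causals in $(0,1)$. If fewer than $M/10$ of the $M$ acquired entries are wrong, then the true tree is the unique tree that matches the most entries.*

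*Proof:* The true tree mismatches fewer than $M/10$ entries. Every other tree mismatches more than $M/5-M/10$. □

### 6.2 Designs with Few Active Causes

Probabilities with many active causes may be hard to acquire. Let $D(n,k)$ be the least size of an identifying design whose sets have at most $k$ members. The $n$ single-causals are not counted.

**Theorem 2.** *For all $2\le k\le n$,*
$$\frac{n(n-1)}k\ \le\ D(n,k)\ \le\ \frac{8\kappa n^2}k.$$

*Proof:* By Prop. 1, the sizes of the sets in an identifying design sum to at least $n(n-1)$. This gives the lower bound.

For the upper bound, partition $C$ into $b=\lceil n/\lfloor k/2\rfloor\rceil$ nonempty blocks of size at most $\lfloor k/2\rfloor$. Then $2\le b\le4n/k$. For each union $Y$ of two blocks, Theorem 1 provides at most $\kappa k$ subsets of $Y$ that identify $T[Y]$. Every pair of causes lies in such a union. The combined design therefore determines the PCI function, and hence $T$. Its size is at most $\binom b2\kappa k\le8\kappa n^2/k$. □

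For $k=2$, the lower bound is attained exactly by the double-causals used in [XT14]. A subquadratic identifying design exists if and only if $k$ tends to infinity with $n$.

## 7 CONCLUSION

A binary NAT model with single-causals in $(0,1)$ is determined by a fixed set of $O(n)$ exact CPT entries. This reduces the quadratic count that follows from the PCI theorem to the optimal order. The same entries allow a constant fraction of wrong multi-causals to be corrected. With at most $k$ active causes per entry, the optimal size of a fixed design is $\Theta(n^2/k)$.

The constant $\kappa$ produced by our proof is very large, so the improvement is asymptotic. The designs are random, and we recover the tree only by exhaustive comparison. Explicit designs with small constants and polynomial-time reconstruction remain open. We also give no bound on the numerical precision required, or on the number of observations needed when the entries are estimated from data.

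## REFERENCES

- [BD98] S. Böcker and A.W.M. Dress. Recovering symbolically dated, rooted trees from symbolic ultrametrics. *Advances in Mathematics*, 138:105–125, 1998.
- [BHH95] N.H. Bshouty, T.R. Hancock, and L. Hellerstein. Learning arithmetic read-once formulas. *SIAM J. Computing*, 24(4):706–735, 1995.
- [BM10] N.H. Bshouty and H. Mazzawi. Optimal query complexity for reconstructing hypergraphs. In *Proc. STACS*, 2010. arXiv:1001.0405.
- [CK08] S.-S. Choi and J.H. Kim. Optimal query complexity bounds for finding graphs. In *Proc. 40th ACM Symp. Theory of Computing*, pages 749–758, 2008.
- [CLS81] D.G. Corneil, H. Lerchs, and L. Stewart Burlingham. Complement reducible graphs. *Discrete Applied Mathematics*, 3(3):163–174, 1981.
- [CTV06] K.P. Costello, T. Tao, and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Mathematical J.*, 135(2):395–413, 2006.
- [DRY11] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In *Proc. 43rd ACM Symp. Theory of Computing*, 2011. arXiv:1103.0040.
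- [Erd45] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.
- [GK00] V. Grebinski and G. Kucherov. Optimal reconstruction of graphs under the additive model. *Algorithmica*, 28:104–124, 2000.
- [Gre26] A. Grebennikov. Optimal bound for the polynomial Littlewood–Offord problem. arXiv:2610.08708, 2026.
- [Hei83] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24:239–277, 1983.
- [KPW92] J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for ε-nets. *Discrete & Computational Geometry*, 7:163–173, 1992.
- [MNV16] R. Meka, O. Nguyen, and V. Vu. Anti-concentration for polynomials of independent random variables. *Theory of Computing*, 12(11):1–17, 2016.
- [MV18] D. Minahan and I. Volkovich. Complete derandomization of identity testing and reconstruction of read-once formulas. *ACM Trans. Computation Theory*, 10(3), 2018.
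- [Pea88] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.
- [RBG01] L. Rónyai, L. Babai, and M.K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. American Mathematical Society*, 14:717–735, 2001.
- [VC71] V.N. Vapnik and A.Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.
- [Xia19] Y. Xiang. Direct causal structure extraction from pairwise interaction patterns in NAT modeling Bayesian networks. *International J. Approximate Reasoning*, 105:175–193, 2019.
- [XJ07] Y. Xiang and N. Jia. Modeling causal reinforcement and undermining for efficient CPT elicitation. *IEEE Trans. Knowledge and Data Engineering*, 19(12):1708–1718, 2007.
- [XJ18] Y. Xiang and Q. Jiang. NAT model-based compression of Bayesian network CPTs over multivalued variables. *Computational Intelligence*, 34(1):219–240, 2018.
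- [XL14] Y. Xiang and Q. Liu. Compression of Bayesian networks with NIN-AND tree modeling. In *Probabilistic Graphical Models*. Springer, 2014.
- [XT14] Y. Xiang and M. Truong. Acquisition of causal models for local distributions in Bayesian networks. *IEEE Trans. Cybernetics*, 44(9):1591–1604, 2014.
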